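# Bayesian Persuasion with Sequentially Rational Receivers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study private Bayesian persuasion of receivers who interact in a finite sequential game with perfect recall. The sender signals once, before play. The receivers commit to nothing and play a *sequential equilibrium*, selected by the sender. The revelation principle fails in this model, so the sender must optimize over signal sets of every finite size, and it is not evident that her value is computable. We give an exact finite characterization of the outcomes she can implement. For any number of receivers, it lets us decide implementability, compute the optimal value, and decide whether that value is attained, in time polynomial in the size of the explicit game tree and its strategic form. The same holds for quasi-perfect equilibria. As a special case, the *perfect correlated equilibria* of Dhillon and Mertens, with finite message sets, can be recognized and optimized over in polynomial time in normal-form games with any number of players. Our algorithms return outcome distributions; we do not bound the size of the schemes that implement them. By a known reduction, time polynomial in the tree alone is impossible unless $\mathsf P=\mathsf{NP}$.

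## 1 Introduction

In *Bayesian persuasion*, an informed sender commits to a signaling scheme in order to influence self-interested receivers [11]. Its algorithmic theory rests on the revelation principle. Signals may be taken to be recommendations, and the optimal scheme then solves a linear program (LP) over Bayes correlated equilibria [1, 7].

Celli, Coniglio and Gatti [4] extend the problem to receivers who obtain private signals and then play an extensive-form game. They consider two notions of persuasiveness. Under the *ex ante* notion, a receiver agrees to obey before she sees her signal. Under the *ex interim* notion, she sees her signal and then fixes a plan for the whole game. Both notions allow the sender to rely on threats that no receiver would carry out. We ask what the sender can achieve when the receivers cannot commit at all, and must act optimally at every information set.

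The obstacle is that a signal now matters even when it does not affect its recipient's plan, because it changes what the others may infer from her mistakes. Dhillon and Mertens [6] showed that this breaks the revelation principle already for trembling-hand perfection in normal-form games. For a fixed number of signals, implementability is a first-order statement about the reals (cf. [2]). A search over all finite signal sets, however, can never certify that an outcome is *not* implementable.

Earlier work for general games avoids this difficulty by changing the model. Dhillon and Mertens characterize an approximate version of their concept. Myerson [16] allows correlated mistakes, Luo, Qiao and Sun [13] allow subjective beliefs about mistakes, and Kline, Huang and Man [10] perturb the mediator of a direct mechanism. Marchesi and Gatti [15] compute one perfect equilibrium with direct, move-by-move recommendations. Other results concern a mediator who receives reports or acts during play [8, 14, 17, 19, 22]. To our knowledge, the original problem, with one round of signals, an infallible sender and independent mistakes, was not known to be decidable for three or more players, even in normal form.

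**Original contributions.** We solve this problem for sequential and quasi-perfect equilibria and any number of receivers. We characterize the implementable outcomes by finitely many linear conditions that do not mention signals (Theorem 1). We then show that implementability and the sender's value can be computed in time polynomial in the size of the tree and its strategic form (Theorem 2). Up to a polynomial, this is the size of the LP for *ex interim* persuasion. In particular, perfect correlated equilibria of normal-form games can be recognized in polynomial time (Corollary 1). By contrast, deciding whether a given pure Nash equilibrium of a three-player game is perfect is $\mathsf{NP}$-hard [9].

The proof writes the probabilities of mistakes as power series, as is customary for refinements, and obtains a linear system with infinitely many unknowns. Our main technical finding is that its solvability is decided by a condition in degree three together with two ordering conditions. The resulting elimination procedure is in the spirit of those of Myerson [16, 17].

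## 2 Persuasion without Receivers' Commitment

### 2.1 Background on EFGs

Let $\Gamma$ be a finite extensive-form game (EFG) with perfect recall and rational data, played by receivers $1,\dots,n$. At the root, Nature draws a state $\theta\in\Theta$ from a full-support prior $\mu_0$. Later chance moves are allowed. The payoffs of the sender and the receivers are functions on the set $Z$ of leaves. An *outcome* is a distribution on $Z$. The model of [4] is a special case once its vectors of action types are listed as states.

A *plan* $\sigma_i\in\Sigma_i$ selects an action at every information set (infoset) of receiver $i$. Let $\Sigma=\prod_i\Sigma_i$. We write $\|\Gamma\|$ for the encoding length of the tree plus $|\Sigma|$. The *realization plan* of a behavioral strategy assigns to each sequence of the receiver's own actions the product of their probabilities.

Fix an infoset $I$ of receiver $i$, a state $\theta$, and behavioral strategies $\beta$. Let $P_I(\theta,\beta_{-i})$ be the sum, over the nodes of $I$ below $\theta$, of the probability that chance and the other receivers play to that node, given $\theta$. Let $W_I(\theta,\beta_i,\beta_{-i})$ be the same sum with each term multiplied by $i$'s expected payoff from that node on. Both are multilinear in the other receivers' realization plans.

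### 2.2 Sequential Implementation

A *signaling scheme* consists of finite sets $\Omega_i$ and distributions $\varphi_\theta$ on $\prod_i\Omega_i$. The interaction has three steps.

- The sender publicly commits to $\varphi$.
- Nature draws $\theta$. The sender draws $\omega\sim\varphi_\theta$ and privately tells $\omega_i$ to receiver $i$.
- The receivers play $\Gamma$ with no further signals from the sender.

Pairs $(\theta,\omega)$ of probability zero are not part of the resulting game. A profile $\beta$ specifies a behavioral strategy $\beta_{\omega_i}$ in $\Gamma$ for every signal.

**Definition 1.** A profile $\beta$ is a *sequential equilibrium* if there are completely mixed profiles $\beta^k\to\beta$ and numbers $\eta_k\to0$ such that, for all $k,i,\omega_i$, all infosets $I$ of $i$, and all $\sigma_i'\in\Sigma_i$,

$$
\sum_{\theta,\omega_{-i}}\mu_0(\theta)\varphi_\theta(\omega)\Big[W_I(\theta,\beta_{\omega_i},\beta^k_{\omega_{-i}})-W_I(\theta,\sigma_i',\beta^k_{\omega_{-i}})+\eta_kP_I(\theta,\beta^k_{\omega_{-i}})\Big]\ge0. \tag{1}
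$$

It is *quasi-perfect* if this holds with $\eta_k=0$.

These are the usual definitions [12, 20], with Bayes' rule multiplied out. A receiver's own probability of reaching $I$ cancels by perfect recall.

**Definition 2.** Fix one of the two concepts. An outcome is *implementable* if it is induced by an equilibrium of some scheme. The sender's *value* is the supremum of her expected payoff over implementable outcomes.

With one state and simultaneous moves, quasi-perfection coincides with Selten's perfection [18]. The implementable outcomes are then the *perfect correlated equilibrium distributions* of [6].

### 2.3 Comparison

The next example separates our notion from *ex interim* persuasiveness and shows that recommendations do not suffice.

**Example 1.** *An entrant stays out or enters. After entry, an incumbent fights or yields. Neither observes the state, which is $G$ with probability $1/5$ and $B$ otherwise. The entrant gets $0$ by staying out, $-1$ from a fight, and $1$ if the incumbent yields. A fight gives the incumbent $1$ in state $G$ and $-1$ in state $B$, and her other payoffs are $0$. The sender gets $1$ if the entrant stays out and $0$ otherwise.*

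*Suppose that the entrant's only signal is "stay out". Entry then says nothing about the state. The incumbent fights only if her posterior on $G$ is at least $1/2$, which has probability at most $2/5$, so entry is profitable. Suppose instead that the sender tells the entrant the state and tells the incumbent nothing. If the entrant errs with probability $\varepsilon$ in $G$ and $\varepsilon^2$ in $B$, fighting is credible and the sender obtains $1$.*

*If a fight gives the incumbent $-1$ in both states, the value drops to $0$. The recommendation "stay out, fight" nevertheless remains ex interim persuasive.*

## 3 Positive Result

We first isolate the algebraic structure of (1), then characterize its solutions, and finally derive the algorithm. Omitted proofs are in Appendix A.

### 3.1 Tremble Systems

The feature of (1) that we exploit is that a receiver's own mistakes do not appear in her constraints.

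**Definition 3.** A *tremble system* consists of the following finite data.

- A set of *roles*. Role $j$ has a rooted tree $M_j$ of *moves*, with root $0$. We write $a^-$ for the parent of a move $a\ne0$, and $d(a)$ for its depth.
- A set of *scenes*. Scene $r$ has a set $J_r$ of roles. A *label* is a pair $\ell=(r,a)$ with $a\in\prod_{j\in J_r}M_j$.
- For each label $\ell=(r,a)$ and each $j\in J_r$, a vector $g_j(\ell)\in\mathbb Q^{D_j}$ that does not depend on $a_j$. We also write it as $g_j(r,a_{-j})$.

Throughout, $\nu\ge2$ bounds the number of roles in a scene, and $d\ge1$ bounds the depths.

A *tremble* for role $j$ is a sequence of positive vectors $x^k$ on $M_j$ with $x^k(0)=1$ and $x^k(a)/x^k(a^-)\to0$ for all $a\ne0$. A *solution* consists of a finite signal set $\Omega_j$ for each role, a tremble $x_u$ for each signal $u$, and weights $p_r(v)\ge0$ for $v\in\prod_{j\in J_r}\Omega_j$. The weights do not depend on $k$. For every role $j$, signal $u\in\Omega_j$ and index $k$, we require

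$$
\sum_{r:\,j\in J_r}\ \sum_{v:\,v_j=u}p_r(v)\sum_{a_{-j}}g_j(r,a_{-j})\prod_{j'\in J_r\setminus\{j\}}x^k_{v_{j'}}(a_{j'})=0. \tag{2}
$$

The *mass* of the solution is the vector $\gamma$ with $\gamma(r)=\sum_vp_r(v)$. Summing (2) over $u$ and letting $k\to\infty$ gives

$$
\sum_{r:\,j\in J_r}\gamma(r)\,g_j(r,0)=0\qquad\text{for every role }j. \tag{3}
$$

By taking a role to be a receiver together with a plan, and a move to be a departure from that plan, we obtain the following.

**Lemma 1.** *For either equilibrium concept, one can build in time polynomial in $\|\Gamma\|$ a tremble system whose scenes include $\Theta\times\Sigma$ and which has the following property. An outcome is implementable if and only if it is induced by $\gamma|_{\Theta\times\Sigma}$, where $\gamma$ is the mass of a solution and $\sum_\sigma\gamma(\theta,\sigma)=\mu_0(\theta)$ for all $\theta$.*

### 3.2 A Finite Characterization

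The *slots* of a label $\ell=(r,a)$ are the roles in $T(\ell)=\{j:a_j\neq0\}$. A *root label* has no slots. A *parent* of $\ell$ replaces one move $a_j\ne0$ by $a_j^-$, and an *ancestor* results from one or more such steps. The label $\ell|S$ sets all moves outside $S$ to $0$.

We place all the equations in one space $\mathbb Q^D$. It has a block $\mathbb Q^{D_j}$ for every triple $(j,a,b)$ with $a\in M_j$ and $b\in\{0,1\}$. The vector $G_j(\ell)$ equals $g_j(\ell)$ in block $(j,a_j,b)$ and is zero elsewhere, where $b=1$ exactly when $T(\ell)=\{j\}$.

A *port* is a pair $\pi=(\ell,S)$ such that $S\subset T(\ell)$ and $\bar S=T(\ell)\setminus S$ are both nonempty, and at least one of them is a singleton. Intuitively, it describes the case in which the mistakes in $S$ are far more likely than those in $\bar S$. Its vector is

$$
G(\pi)=\big(G_S(\ell),G_{\bar S}(\ell)\big)\in\mathbb Q^{2D},
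$$

where $G_S=G_j$ if $S=\{j\}$, and $G_S=0$ if $|S|\ge2$.

A finite family of vectors is *balanced* if some combination of them, with all coefficients strictly positive, is zero. The empty family is balanced. Suppose that each member of a family $X$ has a set of *prerequisites*. We call $X$ *buildable* if there is a chain of balanced families $\emptyset=X_0\subseteq\dots\subseteq X_H=X$ in which all prerequisites of members of $X_h$ lie in $X_{h-1}$.

**Definition 4.** A set $L$ of non-root labels is *admissible* if the following hold.

- **(A1)** The polynomials $\sum_{j\in J_r}G_j(\ell)z^{y_j}$ form a balanced family. Here $\ell=(r,a)$ ranges over $L$, and $y$ ranges over the nonnegative integer vectors with sum $3$ and support contained in $T(\ell)$.
- **(A2)** The ports $(\ell,S)$ with $\ell\in L$ form a buildable family. Here the prerequisites of $(\ell,S)$ are the ports $(\ell,\{j\})$ with $\{j\}\subsetneq S$.
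- **(A3)** The ports $(\ell,S)$ with $\ell|S\in L$, and $\ell$ otherwise arbitrary, form a buildable family. Here the prerequisites of $(\ell,S)$ are the ports $(\ell',S)$ such that $\ell'$ is an ancestor of $\ell$ and $\ell'|S=\ell|S$.

A set $C$ of scenes is *sustainable* if there are admissible sets $\emptyset=L_0\subseteq\dots\subseteq L_K$ such that $L_K$ consists of all non-root labels of the scenes in $C$, and every non-root parent of a label in $L_k$ lies in $L_{k-1}$.

To relate this definition to solutions, we record orders of magnitude. A *monomial* is a pair $(\ell,e)$ with $\ell=(r,a)$ and $e\in\mathbb N^{J_r}$, where $e_j\ge d(a_j)$ on the slots and $e_j=0$ elsewhere. It represents the case in which each $j$ makes the move $a_j$ with probability of order $\varepsilon^{e_j}$. Write $e(S)=\sum_{j\in S}e_j$. The *degree* of the monomial is $e(J_r)$, and its *load* is the polynomial $\sum_jG_j(\ell)z^{e_j}$.

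For a set $\mathcal F$ of monomials, $\mathcal F_s$ denotes its part of degree $s$. We call $\mathcal F$ *balanced* if the loads of each $\mathcal F_s$ are balanced. *Raising* a slot adds $1$ to its exponent. *Lowering* slot $j$ replaces $(a_j,e_j)$ by $(a_j^-,e_j-1)$, or by $(0,0)$ if $a_j^-=0$.

Expanding a solution in power series shows that the conditions are necessary.

**Lemma 2.** *The support of the mass of any solution is sustainable.*

The converse takes three steps. The first is the core of the paper. Condition (A1) allows a slot to have exponent zero, which no mistake can have, and (A2) repairs this.

**Lemma 3.** *If $L$ satisfies (A1) and (A2), then for all large $s$ there is a balanced set of monomials of degree $s$ whose set of labels is $L$.*

The second step uses (A3) to show that further mistakes can be added to any combination of mistakes, provided they are rare enough.

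**Lemma 4.** *Let $\gamma\ge0$ satisfy (3) and have sustainable support $C$. There are an integer $E\ge 1$ and a balanced set $\mathcal F^*$ of monomials of scenes in $C$ such that:*

1. *$\mathcal F^*$ contains the degree-zero monomial of each scene in $C$ and is closed under lowering;*
2. *$\mathcal F^*$ is closed under replacing any pair $(a_j,e_j)$, including $(0,0)$, by $(b,E+d(b))$, for any move $b\ne0$ of role $j$.*

The third step turns monomials into finitely many signals, after each of which every mistake has positive probability.

**Lemma 5.** *If $\gamma\ge0$ satisfies (3) and admits $E$ and $\mathcal F^*$ as in Lemma 4, then $\gamma$ is the mass of a solution.*

Lemmas 2, 4 and 5 together give the characterization.

**Theorem 1.** *A vector $\gamma\ge0$ is the mass of a solution if and only if it satisfies (3) and its support is sustainable.*

### 3.3 Optimal Persuasion

Balanced families are closed under unions, so all the chains in Definition 4 can be found greedily.

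**Lemma 6.** *Every set of scenes has a sustainable subset that contains all its sustainable subsets. It can be computed in time polynomial in the size of the tremble system, with all labels listed.*

We can now prove our main result.

**Theorem 2.** *For sequential equilibrium and for quasi-perfect equilibrium, with any number of receivers, the following can be done in time polynomial in $\|\Gamma\|$ and the length of any additional input.*

1. *Given weak linear inequalities with rational coefficients, decide whether some implementable outcome satisfies them, and return one if so.*
2. *Compute an LP whose feasible set projects onto the closure of the set of implementable outcomes.*
3. *Compute the sender's value, which is rational, and decide whether it is attained.*

*Proof.* Build the system of Lemma 1. Let $\mathcal P$ be the polyhedron of vectors $\gamma\ge0$ that satisfy (3), have state marginal $\mu_0$ on $\Theta\times\Sigma$, and induce an outcome satisfying the given inequalities. Let $\mathcal P_C$ be the set of its points supported in $C$. Start with $C$ equal to the set of all scenes, and repeat the following steps.

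- If $\mathcal P_C$ is empty, reject.
- Find a point $\gamma^*\in\mathcal P_C$ of maximal support by linear programming.
- Compute the largest sustainable subset $C'$ of $\operatorname{supp}\gamma^*$.
- If $C'=C$, return the outcome induced by $\gamma^*$. Otherwise replace $C$ by $C'$.

Every iteration but the last removes a scene, so the running time is polynomial. By Theorem 1 and induction, every point of $\mathcal P$ that is the mass of a solution stays supported in $C$. Rejection is therefore correct. If the algorithm returns, the support of $\gamma^*$ is the sustainable set $C$, so its outcome is implementable by Theorem 1 and Lemma 1. This proves part 1.

For part 2, run the algorithm with no inequalities. It does not reject, since $\Gamma$ has a quasi-perfect equilibrium [20]. For any $\gamma\in\mathcal P_C$ and $0<\lambda\le1$, the point $(1-\lambda)\gamma+\lambda\gamma^*$ has support $C$ and is therefore the mass of a solution. Hence the image of $\mathcal P_C$ is the required closure.

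For part 3, maximize the sender's payoff over $\mathcal P_C$. Then apply part 1 to the inequality requiring at least this payoff. ∎

For rational $\gamma$, our construction can be carried out with rational weights and with trembles that are rational polynomials in $\varepsilon=1/k$. An implementing scheme can thus be found by exhaustive search. We claim no polynomial bound for this last step.

**Corollary 1.** *Consider an explicitly given rational normal-form game with any number of players. In polynomial time, one can decide whether a rational distribution is a perfect correlated equilibrium distribution, and compute the supremum of a rational linear function over these distributions. They form a union of relative interiors of faces of the correlated equilibrium polytope.*

*Proof.* Here $\|\Gamma\|$ is polynomial in the input, so Theorem 2 applies. In the system of Lemma 1 (see Appendix A.1), equation (3) leaves the masses of the slack scenes of the first kind free. It sets the masses of those of the second kind equal to the slacks in the obedience constraints. By Theorem 1, whether a correlated equilibrium is perfect thus depends only on its support and on which constraints are tight. ∎

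## 4 Negative Result

The strategic form may be exponentially larger than the tree. The standard clause–variable game (see [21]) shows that this dependence cannot simply be removed. Cheval et al. [5] prove stronger hardness for unrefined correlated equilibria with many players.

**Proposition 1.** *When the input is the tree alone and chance moves are allowed, computing the sender's value is $\mathsf{NP}$-hard for both concepts, even with two receivers and one state.*

*Proof.* Fix a CNF formula. After the signals, chance shows a uniformly random clause to receiver 1, who picks one of its literals. Receiver 2 sees only the variable and picks a truth value. The sender gets $1$ if the literal is satisfied and $0$ otherwise. The receivers always get $0$, so every profile is an equilibrium. The value is therefore attained at a pair of plans, and it is $1$ exactly when the formula is satisfiable. ∎

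## 5 Discussion

Without commitment by the receivers, persuasion in sequential games loses the revelation principle. We have shown that it can still be solved by linear programming, in time polynomial in the tree and the strategic form. Sequential rationality restricts which scenes may occur, and it places no restriction on their masses beyond (3).

Two limits remain. Lemma 3 is proved by compactness, so we obtain no explicit bound on the number of signals. The method also does not cover Selten's perfection when a receiver moves more than once along a path, because her own later mistakes then enter her constraints.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 1

**Pure plans suffice.** Given an equilibrium, let the sender append to each signal $\omega_i$ a plan $\sigma_i$ drawn from $\beta_{\omega_i}$, independently across infosets and receivers. The outcome is unchanged. Choose $\lambda_k\to0$ with $\beta^k>(1-\lambda_k)\beta$ entrywise. At each infoset, give the new signal $(\omega_i,\sigma_i)$ the perturbed strategy

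$$
(1-\lambda_k)\sigma_i+\beta^k_{\omega_i}-(1-\lambda_k)\beta_{\omega_i}.
$$

These strategies are completely mixed and converge to $\sigma_i$. By independence across infosets, their realization plans average to that of $\beta^k_{\omega_i}$. Each receiver therefore faces the same opponents as before.

The quantity $W_I(\theta,\beta_{\omega_i},\cdot)$ is the average of $W_I(\theta,\sigma_i,\cdot)$. After summation as in (1), no plan beats this average by more than the tolerance term. A plan drawn with probability $\alpha>0$ thus falls short of the average by at most $1/\alpha$ times that term. So (1) holds for the new signals, with $\eta_k$ multiplied by a constant.

**Coordinates.** There is a role $(i,\sigma_i)$ for every receiver and plan. Its moves are the empty sequence, which is the root, and the sequences of $i$ whose last action disagrees with $\sigma_i$. The parent of a move is its longest proper prefix that is a move. If $A(I)$ is the action set at $I$, the number of moves is $1+\sum_I(|A(I)|-1)\le|\Sigma_i|$.

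A realization plan $\rho$ is a linear function of its restriction $x$ to the moves. Indeed, if the sequence $q$ leads to $I$, then

$$
\rho(q\,\sigma_i(I))=\rho(q)-\sum_{b\ne\sigma_i(I)}x(qb).
$$

Let $\hat q$ be the longest prefix of $q$, possibly $q$ itself, that is a move. If $x^k$ is a tremble, induction on the length of $q$ gives $\rho^k(q)/x^k(\hat q)\to1$. The same limit holds if completely mixed strategies converge to $\sigma_i$. The probability of an action $b\neq\sigma_i(I)$ is $x^k(qb)/\rho^k(q)$, and $(qb)^-=\hat q$. Up to finitely many terms, trembles are therefore exactly the sequences of completely mixed strategies converging to $\sigma_i$.

**The system.** Add a role $*$ with no equations and with moves $0,1,2$, where $1$ and $2$ are children of $0$. Role $(i,\sigma_i)$ has one equation for each pair $(I,\sigma_i')$. We specify the vectors $g_j$ as the coefficients of multilinear polynomials, using $x(0)=1$.

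Scene $(\theta,\sigma)$ has the roles $(i,\sigma_i)$ for all $i$, and the role $*$. Its polynomial for equation $(I,\sigma_i')$ is

$$
W_I(\theta,\sigma_i,\cdot)-W_I(\theta,\sigma_i',\cdot)+x_*(1)P_I(\theta,\cdot).
$$

The last term is omitted for quasi-perfection. Each equation of each role $j$ also has two *slack scenes*, with roles $j$ and $*$. The first kind contributes $-x_*(1)$ to that equation, and the second contributes $-(1+x_*(1)-x_*(2))$. Neither contributes to any other equation. The system has size polynomial in $\|\Gamma\|$.

Given a solution with state marginal $\mu_0$, use the weights of the scenes $(\theta,\sigma)$ as a scheme, forgetting the signal of $*$. For large $k$ the slack scenes contribute nonpositive amounts. So (1) holds, with $\eta_k=\max_{u\in\Omega_*}x_u^k(1)$ in the sequential case and $\eta_k=0$ otherwise.

Conversely, take an equilibrium in pure plans and use its scheme as the weights of the scenes $(\theta,\sigma)$. In these scenes give $*$ a single signal. In the sequential case its tremble is $x^k(1)=x^k(2)=\eta_k$, where we may assume $\eta_k>0$; otherwise it is arbitrary.

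The left side of each constraint (1) is a bounded sequence $s_k\ge0$. Pass to a subsequence on which each of these converges and is either always zero or always positive. If $0<s_k\to0$, cancel it with weight $1$ in the first slack scene, using a new signal of $*$ with $x^k(1)=x^k(2)=s_k$. If $s_k\to s>0$, use weight $s$ in the second slack scene, writing $s_k/s-1$ as a difference of two positive null sequences. This gives (2). ∎

### A.2 Three Facts about Balance

**(F1)** *If $X$ is balanced and a strictly positive combination of $Y$ lies in the span of $X$, then $X\cup Y$ is balanced.*

To see this, cancel the combination using $X$, and add a large multiple of a vanishing positive combination of $X$.

**(F2)** *If a set of monomials of degree $s\ge1$ is balanced, so is the set of all their one-step raises. Hence the closure of a balanced set under raising is balanced.*

Raise slot $j$ with probability $e_j/s$, as in a Pólya urn. The expected new load is the image of the old load under the linear map $z^t\mapsto(1-t/s)z^t+(t/s)z^{t+1}$. Vanishing combinations are thus preserved, and every raise receives positive weight.

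**(F3)** *Let $\mathcal F$ be balanced and $t,u\ge1$. Let $X(t,u)$ be the set of ports $(\ell,S)$ for which some $(\ell,e)\in\mathcal F$ has $e(S)=t$ and $e(\bar S)=u$. Then $X(t,u)$ is balanced.*

Take a vanishing positive combination of the loads of $\mathcal F_{t+u}$. Give each port the total weight of the monomials that witness it. The two halves of the weighted sum of port vectors are the coefficients of $z^t$ and $z^u$ in that combination, so both vanish.

### A.3 Proof of Lemma 2

We use the curve selection lemma: a point in the closure of a semialgebraic set is the endpoint of an analytic arc that otherwise lies in the set [3, Proposition 8.1.13].

Fix the weights $p$. Consider the set of pairs $(\eta,x)$ that satisfy (2), $\eta>0$, $x_u(0)=1$ and $0<x_u(a)\le\eta x_u(a^-)$. Its closure contains a point with $\eta=0$. We may therefore take each $x_u(a)$ to be a power series in $\varepsilon$ with positive leading coefficient. Its order $o_u(a)$ satisfies $o_u(a)>o_u(a^-)$.

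Let $\mathcal F$ be the closure under raising of the monomials $((r,a),(o_{v_j}(a_j))_j)$, over all $a$ and all $v$ with $p_r(v)>0$. Since orders increase strictly along the trees, $\mathcal F$ is closed under lowering.

We claim that $\mathcal F$ is balanced. Write $[\varepsilon^t]$ for coefficient extraction, and put

$$
w(\ell,e)=\sum_vp_r(v)\prod_{j\in J_r}[\varepsilon^{e_j}]x_{v_j}(a_j).
$$

These weights vanish outside $\mathcal F$. They are positive on its *minimal* members, those that are not raises of other members.

The $w$-weighted loads of degree $s$ sum to zero. Indeed, consider the coefficient of $z^t$ in block $(j,a,b)$. The bit $b$ of any contributing monomial is determined by $t$ and $s$. For that value of $b$, the coefficient is the sum over $u\in\Omega_j$ of $[\varepsilon^t]x_u(a)$ times the coefficient of $\varepsilon^{s-t}$ in (2), which is zero. By induction on $s$ and (F2), the non-minimal members of $\mathcal F_s$ are balanced. Adding a large multiple of their positive weights to $w$ proves the claim.

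For $s\ge1$, let $L_s$ be the set of labels of $\mathcal F_s$. These sets increase to the set of all non-root labels of $\operatorname{supp}\gamma$. By lowering, non-root parents of labels in $L_s$ lie in $L_{s-1}$. It remains to show that $L_s$ is admissible.

For (A1), apply the linear map $z^t\mapsto(1-t/s+zt/s)^3$ to a vanishing positive combination of the loads of $\mathcal F_s$. It sends the load of $(\ell,e)$ to the expectation of $\sum_jG_j(\ell)z^{y_j}$, where $y$ is multinomial with three trials and probabilities $e/s$. Every $y$ allowed in (A1) has positive probability.

For (A2), apply (F3) to the closure of $\mathcal F_s$ under raising, and put $X_t=X(t,2s-t)$ for $1\le t\le s$. A port $(\ell,S)$ lies in $X_t$ exactly when some $(\ell,e)\in\mathcal F_s$ has $e(S)\le t$. These sets increase to the set of all ports of $L_s$. If $\{j\}\subsetneq S$, then $e_j<e(S)$, so prerequisites enter earlier.

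For (A3), apply (F3) to $\mathcal F$, and put $X_u=X(s,u)$. These sets increase with $u$, and their members satisfy $\ell|S\in L_s$. Conversely, let $(\ell,S)$ be a port with $\ell|S\in L_s$. Some tuple $v$ of positive weight has orders on $S$ summing to at most $s$. The same tuple yields a monomial with label $\ell$, so $(\ell,S)\in X_u$ for large $u$. Lowering slots outside $S$ decreases $e(\bar S)$, so prerequisites enter earlier. ∎

### A.4 Proof of Lemma 3

A linear functional on loads of degree $s$ is given by a map $f:\{0,\dots,s\}\to\mathbb R^D$. Here and in Section A.5, we write

$$
f[\ell,e]=\sum_jG_j(\ell)\cdot f(e_j),\qquad F_\pi(t)=G(\pi)\cdot\big(f(t),f(s-t)\big).
$$

Let $b_\ell$ be the part of $f[\ell,e]$ that comes from exponents $0$ and $s$. It does not depend on $e$.

Let $X_1,\dots,X_H$ be the chain in (A2). Put $c_h=d\nu^h$ and $c=c_H$. Let $c(\pi)=c_h$ for the first $h$ with $\pi\in X_h$. Call a monomial $(\ell,e)$ of degree $s$ *good* if $\ell\in L$ and $e(S)\ge c(\pi)$ for each of its ports $\pi=(\ell,S)$. This holds whenever all slot exponents are at least $c$. It suffices to show that the good monomials are balanced for large $s$.

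Suppose that this fails for infinitely many $s$. Stiemke's theorem says that a finite family is unbalanced exactly when some linear functional is nonnegative on it and not identically zero on it. Take such an $f$ for each of these $s$, and define

$$
\|f\|=\max\Big\{|f(0)|,\ |f(s)|,\ \max_{\pi\in X_H}\ \max_{c(\pi)\le t\le s/2}|F_\pi(t)|\Big\}.
$$

On a good monomial, $f[\ell,e]-b_\ell$ is a sum of at most $\nu$ of the values $F_\pi(t)$ in this maximum. With two slots it is a single such value. With more slots, slot $j$ contributes $F_{(\ell,\{j\})}(e_j)$ if $e_j\le s/2$, and $F_{(\ell,T(\ell)\setminus\{j\})}(s-e_j)$ otherwise.

Hence the infimum of $\|\cdot\|$ over functionals that agree with $f$ on good monomials is positive. After choosing $f$ near this infimum and scaling, we may assume that

$$
\|f\|=1,\quad\text{and}\quad\|f'\|\ge\tfrac12\ \text{ whenever $f'$ agrees with $f$ on good monomials.} \tag{4}
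$$

Let $\mathcal V$ be the span of the vectors of the ports in $X_H$. It is invariant under exchanging the two halves, because $(\ell,\bar S)$ is a port whenever $(\ell,S)$ is. For $0<t<s$, we may thus replace $(f(t),f(s-t))$ by its orthogonal projection onto $\mathcal V$. This changes no $F_\pi$. Now $f$ is bounded on $\{0,s\}\cup[c,s-c]$, uniformly in $s$.

We contradict (4) in three steps. All limits are taken as $s\to\infty$, along subsequences when needed.

**Step 1: $f[\ell,e]$ is small on average.** Let $N=\lfloor\frac12\log_2s\rfloor$, and draw $\kappa$ uniformly from $\{c2^{\nu+1},\dots,c2^{\nu+N}\}$. Then $\kappa=O(\sqrt s)$. For $0\le m<\nu$, the law of $\kappa/2^m$ is within $\nu/N=o(1)$ of the law of $\kappa$ in total variation.

For each pair $(\ell,y)$ in (A1), we define a random monomial of degree $s$. Let $U=\operatorname{supp}y$ and $m=|T(\ell)\setminus U|$.

- If $m=0$, put $s'=s$. Otherwise put $s'=s-\kappa$, and give the slots outside $U$ the exponents $\kappa/2,\kappa/4,\dots,\kappa/2^{m-1},\kappa/2^{m-1}$. For $m=1$ this means the single exponent $\kappa$.
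- Split $s'$ into positive exponents on $U$, with probability proportional to $\prod_{j\in U}\binom{e_j-1}{y_j-1}$.
- Condition on all slot exponents being at least $c$. This event has probability $1-o(1)$, and it makes the monomial good.

Suppose that $\ell$ has at least two slots. Up to $o(1)$ in total variation, the law of a slot exponent $e_j$ then depends only on $y_j$:

| $y_j$ | law of $e_j$ |
|---|---|
| $0$ | that of $\kappa$ |
| $1$ | $\Pr[e_j=t]\propto s-1-t$ for $0<t<s$ |
| $2$ | $\Pr[e_j=t]\propto t-1$ for $0<t<s$ |
| $3$ | that of $s-\kappa$ |

Roles that are not slots have exponent $0$, and a sole slot has exponent $s$. These two cases occupy their own blocks of $\mathbb Q^D$.

Let $w(\ell,y)>0$ be the weights in (A1). In each block, the weighted vectors $G_j(\ell)$ with a given value of $y_j$ sum to zero. All exponents lie where $f$ is bounded, so $\sum_{\ell,y}w(\ell,y)\,\mathbb E_{\ell,y}f[\ell,e]\to0$. Each term is nonnegative. Therefore

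$$
\mathbb E_{\ell,y}\big|f[\ell,e]\big|\to0\qquad\text{for every }(\ell,y). \tag{5}
$$

**Step 2: $f$ is asymptotically affine.** View $f$ as the step function $\xi\mapsto f(\lfloor\xi s\rfloor)$ on $(0,1)$, set to zero where $\lfloor\xi s\rfloor\notin[c,s-c]$. We may assume that it converges weak-$*$ in $L^\infty$ to some $\psi$. We may also assume that $f(0)$, $f(s)$ and $\mathbb Ef(\kappa)$ converge.

We claim that each $F_\pi$, rescaled in the same way, converges in $L^1$ to an affine function. If $\ell$ has two slots, the laws for $y=(2,1)$ and $y=(1,2)$ average to the uniform law. So (5) gives $F_\pi+b_\ell\to0$ in $L^1$.

Suppose that $\ell$ has at least three slots. Take any three, call them $1,2,3$, and let $y=(1,1,1)$ on them. Put $\chi_j=G_j(\ell)\cdot f$. For each $s$, fix a value of $\kappa$ for which the conditional expectation in (5) is at most the unconditional one. The remaining terms of $f[\ell,e]$ then form a bounded constant, which we may assume tends to some $b$. Thus

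$$
\chi_1(t_1)+\chi_2(t_2)+\chi_3(t_3)+b\to0
$$

in mean over the uniform distribution on $\{t_1+t_2+t_3=s',\ t_j\ge c\}$, where $s'/s\to1$.

Average this over $t_2$ with $t_1=\lfloor\xi s\rfloor$ fixed. By weak-$*$ convergence, the averages of $\chi_2$ and $\chi_3$ converge boundedly for each $\xi\in(0,1)$. Hence $\chi_1$ converges in $L^1$ to

$$
\bar\chi_1(\xi)=-b-\frac1{1-\xi}\int_0^{1-\xi}\big(G_2(\ell)+G_3(\ell)\big)\cdot\psi .
$$

The same holds for $\chi_2$ and $\chi_3$. These formulas show that the limits $\bar\chi_j$ are continuous. Since $\bar\chi_j=G_j(\ell)\cdot\psi$ almost everywhere, they then show that the limits are continuously differentiable.

The limits satisfy $\sum_j\bar\chi_j(\xi_j)=-b$ almost everywhere on the open triangle $\xi_1+\xi_2+\xi_3=1$, and hence everywhere on it. Differentiation gives $\bar\chi_1'(\xi_1)=\bar\chi_2'(\xi_2)=\bar\chi_3'(\xi_3)$ there. So the limits are affine, with a slope common to all slots of $\ell$. This proves the claim.

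The port vectors span $\mathcal V$, so $f\to\psi$ in $L^1$, and $\psi$ may be taken affine. Put $\bar f(t)=\psi(t/s)$ for $0<t<s$, and let $\bar f(0)$ and $\bar f(s)$ be the limits of $f(0)$ and $f(s)$. By the above, $\bar f[\ell,e]$ is a number $\zeta_\ell$ that is independent of $e$ and $s$.

We show that $\zeta_\ell=0$. For at most two slots this follows from (5). Otherwise, put $\delta_j=G_j(\ell)\cdot(\lim\mathbb Ef(\kappa)-\psi(0))$. When $|U|\in\{2,3\}$, the exponents on $U$ have point masses $O(1/s)$. So (5) and $L^1$ convergence give

$$
\zeta_\ell+\sum_{j\in T(\ell)\setminus U}\delta_j=0\qquad\text{for all }U\subseteq T(\ell)\text{ with }|U|\in\{2,3\}.
$$

Comparing a pair $U$ with $U\cup\{j\}$ gives $\delta_j=0$ for every $j$, and then $\zeta_\ell=0$.

Replace $f$ by $f-\bar f$. Its values on good monomials are unchanged, and now

$$
f(0)\to0,\qquad f(s)\to0,\qquad \frac1s\sum_{t=c}^{s-c}|f(t)|\to0. \tag{6}
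$$

**Step 3: the convergence is uniform.** We show by induction on $h$ that $F_\pi(t)\to0$ uniformly over $\pi\in X_h$ and $c_h\le t\le s/2$. Fix such $\pi=(\ell,S)$ and $t$. We first find a good monomial, possibly random, with $\mathbb Ef[\ell,e]=F_\pi(t)+o(1)$ uniformly in $t$. By (6), $b_\ell=o(1)$.

- If $|S|=|\bar S|=1$, use the exponents $t$ and $s-t$.
- If $|S|=1<|\bar S|$, put $t$ on $S$. Split $s-t$ on $\bar S$ uniformly at random into parts of size at least $c$. Each part has point masses $O(1/s)$, so it contributes $o(1)$ by (6).
- If $|S|>1=|\bar S|$, put $s-t$ on $\bar S$ and split $t$ as evenly as possible on $S$. Each part lies in $[c_{h-1},s/2]$. For $j\in S$ the port $(\ell,\{j\})$ lies in $X_{h-1}$, so each part contributes $o(1)$ by induction.

In each case the monomial is good, so $F_\pi(t)\ge-o(1)$. Since $X_h$ is balanced, a fixed positive combination of the numbers $F_\pi(t)$, $\pi\in X_h$, is zero. The lower bounds therefore imply matching upper bounds, and the induction is complete.

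We conclude that $\|f\|\to0$, which contradicts (4). ∎

### A.5 Proof of Lemma 4

We first describe monomials that can be added to a set without enlarging its span. Let $\mathcal F$ be closed under raising. By Dickson's lemma it has finitely many minimal members. Let $B\ge1$ bound their exponents, and let $s\ge4\nu B$.

Say that slot $j$ of $\ell$ *attains* $t$ if some $(\ell,e)\in\mathcal F_s$ has $e_j=t$. If $\ell$ occurs in $\mathcal F$ and has at least two slots, raising a minimal member shows that each slot attains every $t\in[\nu B,s-\nu B]$.

Call a monomial $(\ell,e)$ of degree $s$ *covered* if $\ell$ occurs in $\mathcal F$ and, for each port $(\ell,S)$ with $e(S)<\nu B$, some $(\ell,e')\in\mathcal F$ has $e'(S)\le e(S)$.

**Lemma 7.** *(a) Let $f$ vanish on the loads of $\mathcal F_s$, and let $\ell$ occur in $\mathcal F$ with at least three slots. There are affine functions $\alpha_j$, $j\in T(\ell)$, such that $b_\ell+\sum_j\alpha_j(e_j)=0$ whenever $\sum_je_j=s$, and $G_j(\ell)\cdot f(t)=\alpha_j(t)$ whenever slot $j$ attains $t$.*

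*(b) The load of a covered monomial of degree $s$ lies in the span of the loads of $\mathcal F_s$.*

*Proof.* (a) Put $\chi_j=G_j(\ell)\cdot f$. Every monomial with label $\ell$ and slot exponents at least $B$ lies in $\mathcal F$. Fix slots $j\ne j'$ and $B\le t<s-\nu B$. Compare two such monomials of degree $s$ that have $(e_j,e_{j'})=(t+1,B)$ and $(t,B+1)$ and agree elsewhere. This gives

$$
\chi_j(t+1)-\chi_j(t)=\chi_{j'}(B+1)-\chi_{j'}(B).
$$

So on $[B,s-\nu B]$ the functions $\chi_j$ agree with affine functions $\alpha_j$ of a common slope. The sum $b_\ell+\sum_j\alpha_j(e_j)$ is then constant on $\sum_je_j=s$, and it is zero at a nearly even split.

If slot $j$ attains $t<B$, raise a minimal member so that $e_j=t$ and the other slot exponents are nearly equal. These lie in $[B,s-\nu B]$, so $\chi_j(t)=\alpha_j(t)$. If slot $j$ attains $t>s-\nu B$, the other exponents of the witness are attained and smaller than $\nu B$. The cases already treated then give $\chi_j(t)=\alpha_j(t)$.

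(b) For one slot the claim is immediate. Otherwise, fix a slot $j$. There is a minimal member $(\ell,e')$ with $e'_j\le e_j$ and $e'(T(\ell)\setminus\{j\})\le s-e_j$. Indeed, a bound of at least $\nu B$ holds automatically. At most one of the two bounds is smaller, and that one is supplied by the definition of a covered monomial. By raising, slot $j$ attains $e_j$. With two slots, the monomial itself is then in $\mathcal F$. With more slots, (a) shows that every functional vanishing on $\mathcal F_s$ vanishes on it. ∎

*Proof of Lemma 4.* Let $L_1,\dots,L_K$ witness that $C$ is sustainable, with empty sets discarded. Put $m_0=0$. By Lemma 3, choose successively a balanced set $\mathcal B_k$ with label set $L_k$, a single degree $m_k$, and all slot exponents greater than $m_{k-1}$. The last requirement can be met because multiplying all exponents by a positive integer preserves balance.

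Let $\mathcal F$ be the closure under raising of the sets $\mathcal B_k$, together with the degree-zero monomials of $C$. It is balanced by (3) and (F2). It is also closed under lowering. To see this, lower a slot of a member of $\mathcal B_k$ or of one of its raises. The result has degree zero, or it has a label in $L_{k-1}$ and slot exponents at least $m_{k-1}$. In the second case it lies above a member of $\mathcal B_{k-1}$.

Put $m(\ell)=m_k$ for the first $k$ with $\ell\in L_k$. This is the least degree of $\ell$ in $\mathcal F$. Call a port $(\ell,S)$ *open* if some $(\ell,e)\in\mathcal F$ has $e(S)\le m(\ell|S)$. We enlarge $\mathcal F$ until all ports of scenes in $C$ are open. Each enlargement preserves balance, closure under raising and lowering, and the least degrees.

**Opening the ports.** We use induction on $k$ and, within it, induction along the chain $X_1,X_2,\dots$ that (A3) provides for $L_k$. Assume that all ports with $\ell|S\in L_{k-1}$, and all ports in $X_{h-1}$, are open. Let $B$ be the bound for the current $\mathcal F$. Put $t=m_k$, and choose $s$ with $\lfloor(s-t)/\nu\rfloor\ge4\nu B+d$.

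For $\pi=(\ell,S)\in X_h$, define a monomial $(\ell,e^\pi)$ of degree $s$. On $S$, copy a member of $\mathcal B_k$ with label $\ell|S$. On $\bar S$, split $s-t$ as evenly as possible.

Consider a monomial $(\ell',e')$ obtained from $(\ell,e^\pi)$ by one or more lowerings. If it has no slot in $\bar S$, it already lies in $\mathcal F$. Otherwise we claim that it is covered. Its slots in $\bar S$ have exponents at least $4\nu B$, so a port $(\ell',S')$ with $e'(S')<\nu B$ has $S'\subseteq S$. The restriction of the monomial to $S'$ lies in $\mathcal F$, so $e'(S')\ge m(\ell'|S')$. It remains to see that the port is open. Either $\ell'|S'$ is an ancestor of $\ell|S$ and so lies in $L_{k-1}$, or $(\ell',S')$ is a prerequisite of $\pi$ and so lies in $X_{h-1}$. This proves the claim.

Next, let $w_\pi>0$ be weights that balance $X_h$. We show that the $w$-weighted sum of the loads of the monomials $(\ell,e^\pi)$ lies in the span of $\mathcal F_s$. Let $f$ vanish on $\mathcal F_s$. For each $\pi=(\ell,S)\in X_h$, define an affine function using Lemma 7(a):

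$$
A_\pi(x)=\begin{cases}-b_\ell&\text{if }|S|=|\bar S|=1,\\ \alpha_j(x)&\text{if }S=\{j\}\text{ and }|\bar S|\ge2,\\ \alpha_j(s-x)&\text{if }\bar S=\{j\}\text{ and }|S|\ge2.\end{cases}
$$

Then $F_\pi=A_\pi$ on $[\nu B,s-\nu B]$. Moreover,

$$
f[\ell,e^\pi]=F_\pi(t)-A_\pi(t). \tag{7}
$$

In the first case, (7) is immediate. In the other two it follows from Lemma 7(a), because each slot $j'\ne j$ attains $e^\pi_{j'}$. In the second case this holds since the exponent lies in $[\nu B,s-\nu B]$. In the third it holds since $\ell|\{j'\}\in L_{k-1}$, so that $(\ell,\{j'\})$ is open, and $m(\ell|\{j'\})\le e^\pi_{j'}\le s-\nu B$.

Balance gives $\sum_\pi w_\pi F_\pi\equiv0$. The affine function $\sum_\pi w_\pi A_\pi$ therefore vanishes at all integers in $[\nu B,s-\nu B]$, and hence everywhere. By (7), $\sum_\pi w_\pi f[\ell,e^\pi]=0$, as required.

Add the monomials $(\ell,e^\pi)$ and all their repeated lowerings to $\mathcal F$, and close under raising. The result is balanced by Lemma 7(b), (F1) and (F2), and it is closed under lowering. Every new monomial has degree at least $4\nu B$, so no least degree changes. All ports of $X_h$ are now open, which completes the induction.

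**The final set.** Let $B$ be the bound for the final $\mathcal F$, and put $E=4\nu B$. Let $\mathcal F^*$ consist of the monomials of scenes in $C$ with the following property: every monomial of degree less than $E$ obtained by zero or more lowerings lies in $\mathcal F$. This set contains $\mathcal F$, agrees with it below degree $E$, and is closed under lowering.

Each member $(\ell,e)$ of degree at least $E$ is covered. Indeed, if $e(S)<\nu B$ for a port $(\ell,S)$, the restriction to $S$ lies in $\mathcal F$. So $e(S)\ge m(\ell|S)$, and the port is open. Hence $\mathcal F^*$ is balanced by Lemma 7(b) and (F1).

Finally, replace a pair $(a_j,e_j)$ of a member by $(b,E+d(b))$. Under lowering, this exponent exceeds $E$ until the slot is removed. Every lowering of degree less than $E$ can thus also be reached from the original member. So the new monomial lies in $\mathcal F^*$. ∎

### A.6 Proof of Lemma 5

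Put $N=\nu(E+d)$. Choose positive weights $w$ on the members of $\mathcal F^*$ of degree at most $N$ that balance each degree. By (3), we may take $w=\gamma$ in degree zero. Set $w=0$ on all other monomials. Rescale the positive degrees so that each positive weight exceeds the total weight of all higher degrees.

The signals of role $j$ are the *root* $(0,0)$ and the pairs $(a,e)$ with $a\ne0$ and $d(a)\le e\le N$. Write $u'\preceq u$ if $u'$ is obtained from $u$ by zero or more lowerings, and order tuples coordinatewise. A tuple of signals in a scene is the same thing as a monomial with exponents at most $N$.

**A preliminary solution.** Put $x_u(a)=\varepsilon^e$ if $(a,e)\preceq u$, and $x_u(a)=0$ if there is no such $e$. Define $p$ by downward recursion from

$$
\sum_{v'\succeq v}p_r(v')=w(r,v).
$$

The support of $w$ is closed under lowering. Together with the rescaling, this shows that $p$ is positive on that support and zero elsewhere. Its mass is $\gamma$.

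Fix a signal $(a,e)$ of role $j$, and sum the left side of (2) over all $u\succeq(a,e)$. The coefficient of $\varepsilon^t$ is $\sum w(r,v)\,g_j(r,a_{-j})$, taken over the monomials $(r,v)$ of degree $e+t$ with $v_j=(a,e)$. This is zero by balance. Downward induction on the tree of signals shows that (2) holds for every signal, identically in $\varepsilon$.

It remains to make every $x_u(a)$ positive.

**Shifts.** Fix a role $j$ and numbers $\delta_u$, $u\in\Omega_j$, that sum to zero. In each scene containing $j$, write $\bar p_r(v_{-j})=\sum_up_r(u,v_{-j})$. A *shift* is the substitution

$$
p_r(u,v_{-j})\leftarrow p_r(u,v_{-j})-\delta_u\,\bar p_r(v_{-j}),\qquad x_u\leftarrow x_u+\sum_{u'}\delta_{u'}x_{u'}.
$$

It preserves the mass and the identities $x_u(0)=1$. It also preserves $\sum_up_r(u,v_{-j})x_u$, and hence the equations of all other roles. The equations of role $j$ do not involve its own trembles, so they are replaced by linear combinations of themselves. Thus a shift preserves (2).

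Call a non-root signal $(a,e)$ *default* if $e=E+d(a)$, and *high* if $e>E+d(a)$.

First shift each role in turn with $\delta_u=-\lambda$ on high signals, the compensating value on the root, and zero elsewhere. The support of $p$ is closed under replacing a signal by the root. For small $\lambda>0$, all positive weights therefore stay positive. The tuples that enter the support are those obtained by replacing a root signal of that role by a high one, so the closure property persists.

Afterwards, a tuple has positive weight exactly when replacing its high signals by roots gives a member of $\mathcal F^*$. Here we use that a tuple without high signals has degree at most $N$. By property 2 in Lemma 4, the support is now closed under replacing any signal by a default signal.

Next shift each role with $\delta_u=\lambda'$ on default signals, the compensating value on the root, and zero elsewhere. By the two closure properties, for small $\lambda'>0$ the weights remain nonnegative and their support is unchanged.

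For $a\ne0$, the first shift adds to $x_u(a)$ only terms of order greater than $E+d(a)$. The second adds a positive multiple of $\varepsilon^{E+d(a)}$. Hence $x_u(a)$ has a positive leading coefficient. Its order is $\min\{e,E+d(a)\}$ if $(a,e)\preceq u$, and $E+d(a)$ if there is no such $e$. These orders increase strictly from parent to child. Taking $\varepsilon=1/k$ for large $k$ gives trembles, and thus a solution of mass $\gamma$. ∎

### A.7 Proof of Lemma 6

*Balanced subfamilies.* A vector belongs to some balanced subfamily exactly when a nonnegative vanishing combination gives it weight at least $1$. This is an LP. The vectors that pass the test form the largest balanced subfamily.

*Buildable subfamilies.* Starting from $X_0=\emptyset$, let $X_h$ be the largest balanced subfamily of the members whose prerequisites lie in $X_{h-1}$. By induction these sets increase, and $X_h$ contains the $h$-th term of any other valid chain. Their limit is the largest buildable subfamily.

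*Admissible subsets.* Given $L$, compute the largest balanced or buildable subfamily of each of the three families in Definition 4. Delete $\ell$ if one of its polynomials in (A1) or one of its ports in (A2) is missing. Delete $\ell|S$ if a port $(\ell,S)$ in (A3) is missing. Repeat until nothing changes. No member of an admissible subset is ever deleted, and the final set is admissible.

*Sustainable subsets.* Given $C$, put $L_0=\emptyset$. Let $L_k$ be the largest admissible set of non-root labels of $C$ whose non-root parents lie in $L_{k-1}$. These sets increase, and they contain the corresponding terms of the chain of any sustainable subset of $C$. If their limit contains all non-root labels of $C$, then $C$ is sustainable. Otherwise, delete every scene that has a missing non-root label, and start again. No scene of a sustainable subset is ever deleted.

Each label has at most $2\nu$ ports and at most $\nu^3$ polynomials in (A1). Every loop adds or deletes an element in each iteration but the last. The procedure therefore solves polynomially many LPs, each of polynomial size. ∎
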